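# MPCC: topological universality near strongly stable S-stationary points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For mathematical programmes with complementarity constraints (MPCC), Günzel, Hernández Escobar and Rückmann proved that a weakly nondegenerate S-stationary point is strongly stable exactly when it is strongly stable as an M-stationary point. We show that this equivalence does not extend to C-stationarity, and we determine how badly it fails. Near a strongly stable point of this kind that violates MPCC-LICQ, the local lower level sets of slightly perturbed problems are connected or empty. Up to homotopy, this is the only restriction: every finite increasing sequence of connected finite simplicial complexes occurs, in a suitable dimension. It is also undecidable whether the unperturbed feasible set is a topological manifold near such a point. Finally, with $m$ complementarity constraints, of the order of $(1+\sqrt2)^m/\sqrt m$ nondegenerate C-stationary points can bifurcate from it. No MPCC with affine data has more, up to a constant factor. All our examples are linear.

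**KEYWORDS** Complementarity constraints; strong stability; weak nondegeneracy; C-stationarity; universality; upper bound theorem

## 1. Introduction

The object of this article is the mathematical programme with complementarity constraints (MPCC)

$$P:\quad \min_{x\in M(P)} f(x),\qquad M(P)=\{x\in\mathbb R^n \mid \min\{r_l(x),s_l(x)\}=0,\ l\in L\},$$

where $L=\{1,\dots,m\}$ and $f,r_l,s_l$ are of class $\mathcal C^2$. For applications and for the concepts of C-, M- and S-stationarity, see [1, 2].

A stationary point is *strongly stable* in the sense of Kojima [3] if it survives $\mathcal C^2$-small perturbations, remains locally unique and moves only slightly. Under the linear independence constraint qualification MPCC-LICQ, this property was characterized in [4] for C-stationary points and in [5] for M- and S-stationary points. Results without MPCC-LICQ appear in [6, 7].

Our starting point is the paper [8] by Günzel, Hernández Escobar and Rückmann on *weakly nondegenerate* S-stationary points. They characterize strong stability of such a point algebraically. They also show that it implies the constraint qualification M-MFCQ and strong stability in the larger class of M-stationary points.

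The next larger class consists of the C-stationary points, which govern the topology of the lower level sets [9]. The corresponding constraint qualification, called C-MFCQ here, was introduced in [10] to study the stability and manifold structure of the feasible set. Under MPCC-LICQ, the results of [8] do extend to this class. Indeed, nearby Lagrange vectors then have a positive entry in each bi-active pair, so C- and S-stationarity coincide locally. We ask how much of this survives without MPCC-LICQ.

Let $\Sigma^*(P)$ denote the set of weakly nondegenerate, strongly stable S-stationary points of $P$ at which MPCC-LICQ fails. These are the points characterized in [8, Theorem 5.4]. We prove three results about them.

- **Universality.** Near a point of $\Sigma^*$, the local lower level sets of slightly perturbed problems are connected or empty. Conversely, every finite increasing sequence of connected finite complexes is realized, up to homotopy, by such level sets. A linear problem in sufficiently many variables and a shift of one constraint suffice (Theorems 4.1 and 4.3).
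- **Undecidability.** For linear problems with rational coefficients and $0\in\Sigma^*$, no algorithm decides whether the feasible set is a topological manifold near $0$ (Theorem 4.4).
- **A sharp lower bound.** Of the order of $(1+\sqrt2)^m/\sqrt m$ nondegenerate C-stationary points can bifurcate from a point of $\Sigma^*$. This is the largest possible order for affine data, with or without stability. For fixed $n-m\ge4$ and $m\to\infty$, even the leading constant of the general upper bound is attained (Theorem 5.2 and Corollary 5.3).

The closest universality theorem known to us is due to Günzel [11]. It concerns stationary point sets of parametric nonlinear programmes and does not impose stability. Our constructions use several known devices: writing an iterated minimum as a chain of complementarity constraints, reflecting a polyhedron in its facets [12], and using cyclic polytopes to produce many solutions. With the last device, von Stengel [13] obtained the same growth order for equilibria of bimatrix games, by a different count. The new step is to combine these devices with the multiplier conditions of [8].

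Section 2 collects definitions and cited results. Section 3 constructs a family of strongly stable linear problems. Section 4 contains the universality and undecidability theorems, and Section 5 counts C-stationary points.

## 2. Preliminaries

Let $x\in M(P)$. An index $l$ is *bi-active* if $r_l(x)=s_l(x)=0$. Consider the system

$$\theta\, Df(x)=\sum_{l\in L}\big[\rho_l Dr_l(x)+\sigma_l Ds_l(x)\big],\qquad \rho_lr_l(x)=\sigma_ls_l(x)=0,\ l\in L, \tag{1}$$

and the closed cone

$$\mathbb M=\{(\alpha,\beta)\in\mathbb R^2\mid \alpha,\beta>0\ \text{ or }\ \alpha\beta=0\}.$$

A vector $(\rho,\sigma)$ is of *type C* if $\rho_l\sigma_l\ge0$ for all $l$, of *type M* if $(\rho_l,\sigma_l)\in\mathbb M$ for all $l$, and of *type S* if $\rho_l,\sigma_l\ge0$ for all bi-active $l$. Solutions of (1) with $\theta=1$ are *Lagrange vectors*. The point $x$ is *C-, M-* or *S-stationary* if it has a Lagrange vector of the respective type. We often use that, for $(\alpha,\beta)\in\mathbb M$,

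$$\alpha+\beta\ge0\ \Rightarrow\ \alpha,\beta\ge0,\qquad\quad \alpha+\beta\le0\ \Rightarrow\ \alpha,\beta\le0\text{ and }\alpha\beta=0. \tag{2}$$

*MPCC-LICQ* means that the gradients of the active constraint functions are linearly independent. *M-MFCQ* (*C-MFCQ*) means that (1) with $\theta=0$ has no nonzero solution of type M (type C). A local minimizer satisfying M-MFCQ is M-stationary [14].

An S-stationary point is *weakly nondegenerate* if each of its Lagrange vectors of type S has $(\rho_l,\sigma_l)\ne(0,0)$ for all bi-active $l$. A C-stationary point is *nondegenerate* if MPCC-LICQ holds, $\rho_l\sigma_l>0$ for all bi-active $l$, and the Hessian of the Lagrange function $f-\sum_l(\rho_lr_l+\sigma_ls_l)$ is nonsingular on the common kernel of the active gradients.

**Definition 2.1:** Fix one of the three types. A stationary point $\bar x$ of $\bar P$ is *strongly stable* if there is a closed ball $\bar B$ centred at $\bar x$ with the following property. For each neighbourhood $U$ of $\bar x$, every problem sufficiently close to $\bar P$ in the $\mathcal C^2$-norm on $\bar B$ has exactly one stationary point of this type in $\bar B$, and that point lies in $U$.

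**Theorem 2.2 ([8, Theorems 5.2 and 5.4]):** *For a weakly nondegenerate S-stationary point $\bar x$ at which MPCC-LICQ fails, the following are equivalent.*

(i) *$\bar x$ is strongly stable as an S-stationary point.*

(ii) *$\bar x$ is strongly stable as an M-stationary point.*

(iii) *M-MFCQ holds and every Lagrange vector of type M is of type S. Moreover, for each extreme point of the set of these vectors, the Hessian of the Lagrange function is positive definite on the common kernel of those active gradients that have a nonzero multiplier or whose index is not bi-active.*

Simplicial complexes are finite and nonempty, and $|K|$ is the geometric realization of $K$. The *nerve* of a finite family of sets consists of the index sets of its subfamilies with nonempty intersection.

**Theorem 2.3 (Nerve theorem, [15, Theorem 3.11]):** *Let $D_k=\bigcup_{j\in V}D_{k,j}$, $k=1,\dots,p$, where $V$ is finite and $D_{1,j}\subset\dots\subset D_{p,j}$ are closed convex subsets of a Euclidean space. Let $K_k$ be the nerve of $(D_{k,j})_{j\in V}$. Then some continuous map $|K_p|\to D_p$ restricts to a homotopy equivalence $|K_k|\to D_k$ for every $k$.*

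The cited statement requires a base point for each face. We choose it in the first of the corresponding intersections that is nonempty.

**Theorem 2.4 (Upper bound theorem, [16]):** *Let $2\le d\le m$. A $d$-polytope with at most $m+1$ facets has at most*

$$\Phi(m,d)=\binom{m+1-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}$$

*vertices. The cyclic polytope, that is, the convex hull of $m+1$ distinct points on the curve $\tau\mapsto(\tau,\dots,\tau^d)$, is simplicial and has exactly $\Phi(m,d)$ facets.*

## 3. A family of strongly stable problems

We call $P$ *linear* if $f,r_l,s_l$ are linear forms. All indices are then bi-active at $0$. A *Fritz John vector* of a linear problem is a vector $(\theta,\rho,\sigma)\neq0$ with

$$\theta f=\sum_{l\in L}(\rho_lr_l+\sigma_ls_l),\qquad\theta\ge0,\qquad(\rho_l,\sigma_l)\in\mathbb M,\ l\in L.$$

We will verify stability through the following condition.

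**(H)** A Fritz John vector exists. For each Fritz John vector, $\theta>0$, all sums $\rho_l+\sigma_l$ are positive, and the constraint functions with nonzero multiplier span the space of linear forms.

**Lemma 3.1:** *Let $P$ be linear with $2m>n$, and assume (H). Then $0\in\Sigma^*(P)$ and $f>0$ on $M(P)\setminus\{0\}$. Moreover, (H) holds for all linear problems sufficiently close to $P$.*

**Proof:** MPCC-LICQ fails since $2m>n$, and M-MFCQ holds since $\theta=0$ is excluded. By (2), all Fritz John vectors are nonnegative. Hence the Lagrange vectors of types M and S coincide, and $0$ is a weakly nondegenerate S-stationary point. The kernels in Theorem 2.2(iii) equal $\{0\}$, so $0\in\Sigma^*(P)$. Since $f$ is a positive combination of spanning forms that are nonnegative on $M(P)$, it is positive on $M(P)\setminus\{0\}$.

If linear problems converge to $P$, their normalized Fritz John vectors accumulate only at Fritz John vectors of $P$. The three properties in (H) are open, so they hold near $P$. For existence, fix a Fritz John vector of $P$ and a basis of constraint functions with positive multipliers. For nearby data, solve for these multipliers and keep the others fixed. They remain positive. ∎

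Let $V=\{0,\dots,q\}$ with $q\ge2$. Let $A_0,\dots,A_N\subset V$, with $N\ge1$, satisfy

$$A_i\not\subset\{0,j\}\quad\text{for all } i \text{ and all } j\in V. \tag{3}$$

For $z=(z_0,\dots,z_q)$ and parameters $\delta=(\delta_0,\dots,\delta_N)$, put

$$\ell(z)=\sum_{j\in V}z_j,\qquad g_i(z)=\sum_{j\in A_i}z_j+\delta_i\ell(z),\qquad g(z)=\min_i g_i(z).$$

The problem $P^{\delta,\varepsilon}$ has the variables $z\in\mathbb R^{q+1}$, $t\in\mathbb R^{q-1}$, $u\in\mathbb R^N$ and $y\in\mathbb R^3$. With the abbreviations $t_0=z_0$, $t_q=0$ and $u_0=g_0(z)$, its constraints are

$$\min\{t_{j-1}-t_j,\ z_j-t_j\}=0,\quad j=1,\dots,q, \tag{4}$$

$$\min\{u_{i-1}-u_i,\ g_i(z)-u_i\}=0,\quad i=1,\dots,N, \tag{5}$$

$$\min\{u_N-y_1-y_2-y_3-\varepsilon,\ y_1\}=0,\qquad\min\{y_2,y_3\}=0. \tag{6}$$

Its objective function has the form

$$f=\langle c,z\rangle-\langle a,t\rangle-\langle a',u\rangle+\langle b,y\rangle .$$

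Here $n=2q+N+3$ and $m=q+N+2$, so $2m>n$.

The constraints (4) and (5) say that $t_j=\min\{z_0,\dots,z_j\}$, that $u_i=\min\{g_0(z),\dots,g_i(z)\}$, and that $z$ belongs to

$$Z=\{z\in\mathbb R^{q+1}\mid \min_j z_j=0\}.$$

We eliminate $t$ and $u$, and write $y_0$ for the first constraint function in (6). This identifies $M(P^{\delta,\varepsilon})$ with the solution set of

$$z\in Z,\qquad g(z)=\varepsilon+y_0+y_1+y_2+y_3,\qquad\min\{y_0,y_1\}=\min\{y_2,y_3\}=0. \tag{7}$$

On this set $f=\varphi_\delta(z)+\langle b,y\rangle$, where $y=(y_1,y_2,y_3)$ as before and

$$\varphi_\delta(z)=\langle c,z\rangle-\sum_{j=1}^{q-1}a_j\min\{z_0,\dots,z_j\}-\sum_{i=1}^Na_i'\min\{g_0(z),\dots,g_i(z)\}.$$

The function $\varphi_\delta$ is positively homogeneous. It is convex if $a,a'\ge0$.

**Theorem 3.2:** *Assume (3). There are a vector $c$, vectors $a,a',b$ with positive entries, and numbers $\bar\delta>0$ and $0<\kappa<\kappa'$ such that, whenever $\max_i|\delta_i|\le\bar\delta$, the problem $P^{\delta,0}$ satisfies (H) and*

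$$\kappa\,\ell(z)\le\varphi_\delta(z)\le\kappa'\ell(z),\quad z\in Z. \tag{8}$$

**Proof:** Until the last step, let $\delta=0$. Denote the multipliers of (4) by $(\alpha_j,\beta_j)$, those of (5) by $(\alpha_i',\beta_i')$, and those of (6) by $(\nu,\mu_1)$ and $(\mu_2,\mu_3)$. Put $\beta_0=\alpha_1$, $\beta_0'=\alpha_1'$ and $\alpha'_{N+1}=\nu$. Comparing coefficients shows that a Fritz John vector satisfies

$$\alpha_j+\beta_j=\alpha_{j+1}+\theta a_j,\quad j=1,\dots,q-1, \tag{9}$$

$$\alpha'_i+\beta'_i=\alpha'_{i+1}+\theta a'_i,\quad i=1,\dots,N, \tag{10}$$

$$\mu_k=\nu+\theta b_k,\quad k=1,2,3, \tag{11}$$

$$\theta\langle c,z\rangle=\sum_{j=0}^q\beta_jz_j+\sum_{i=0}^N\beta_i'g_i(z)\quad\text{for all } z. \tag{12}$$

*Step 1. If $a'\ge0$ and $0<b_2<b_1<b_3$, then $\nu$ and all $\alpha'_i,\beta'_i$ are nonnegative.*

If $\nu<0$, then $\mu_1=0$. By (11), we get $\theta>0$ and

$$\mu_2=\theta(b_2-b_1)<0<\theta(b_3-b_1)=\mu_3,$$

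which contradicts $(\mu_2,\mu_3)\in\mathbb M$. Thus $\nu\ge0$. The rest follows from (10) and (2) by downward induction on $i$.

*Step 2. For $f^0=z_0+2y_1+y_2+3y_3$, every Fritz John vector has $\alpha_q+\beta_q>0$.*

Here $a=0$ and $a'=0$. Suppose that $\alpha_q+\beta_q\le0$. By (9), (2) and downward induction, $\alpha_j,\beta_j\le0$ and $\alpha_j\beta_j=0$ for $j=1,\dots,q$. If $\beta_j\ne0$ for some $j\ge1$, then $\alpha_j=0$, so all pairs with smaller index vanish, and so does $\beta_0$. Hence there is $j\in V$ such that all of $\beta_0,\dots,\beta_q$ except possibly $\beta_j$ vanish. Now (12) becomes

$$\sum_{i=0}^N\beta_i'g_i(z)=\theta z_0-\beta_jz_j .$$

By (3), each $g_i$ involves a variable that is absent on the right. All $\beta_i'$ and all coefficients of the $g_i$ are nonnegative, so all $\beta'_i$ vanish. Since $\theta\ge0\ge\beta_j$, also $\theta=\beta_j=0$. Starting from $\alpha_1=\alpha_1'=0$, equations (9)–(11) show that all remaining multipliers vanish. This is a contradiction.

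The normalized vectors with $\theta\ge0$, all pairs in $\mathbb M$ and $\alpha_q+\beta_q\le0$ form a compact set. Therefore the conclusion of Step 2 also holds for every linear $f$ sufficiently close to $f^0$.

*Step 3. Choice of $f$.* Write $r_l,s_l$ for the constraint functions of $P^{0,0}$. For small $\eta>0$ let

$$f=f^0+\sum_{l\in L}(\omega_lr_l+\omega_l's_l),\qquad\omega_l,\omega_l'\in(\eta,2\eta).$$

Each of the variables $t_j,u_i$ occurs in two constraint functions with coefficient $-1$ and in one with coefficient $+1$. Hence $a,a'>0$. We take $\eta$ so small that $0<b_2<b_1<b_3$ and that the conclusion of Step 2 holds.

The $2m$ constraint functions vanish simultaneously only at $0$, so they span the linear forms. Thus $f$ ranges over an open set. We choose it outside the finitely many proper subspaces spanned by constraint functions.

*Step 4. Verification of (H).* Since $z_0=\sum_{j=1}^q(t_{j-1}-t_j)$, the form $f$ is a nonnegative combination of the constraint functions. So a Fritz John vector exists.

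Take any Fritz John vector. From $\alpha_q+\beta_q>0$, (9) and (2), all $\alpha_j,\beta_j$ are nonnegative. Summing (9) gives

$$\sum_{j=0}^q\beta_j=\alpha_q+\beta_q+\theta\sum_{j=1}^{q-1}a_j>0 .$$

Evaluating (12) at $z=(1,\dots,1)$ and using Step 1, we obtain $\theta>0$. Now (9)–(11) show that every pair has a positive sum. The spanning property follows from the choice of $f$.

*Step 5. Small $\delta$.* For $\delta=0$ we have $g\ge0$ on $Z$. Hence each $z\in Z$, together with $y=0$, gives a feasible point of $P^{0,0}$. By Lemma 3.1, $\varphi_0$ is positive on the compact set $\{z\in Z\mid\ell(z)=1\}$. Continuity and homogeneity give (8) for small $\delta$, and Lemma 3.1 gives (H). ∎

## 4. Connectedness: the only restriction on lower level sets

Write $M^\gamma(P)=\{x\in M(P)\mid f(x)\le\gamma\}$. We begin with the restriction that strong stability does impose.

**Theorem 4.1:** *Let $\bar x\in\Sigma^*(\bar P)$, where $\bar P$ has $\mathcal C^2$ data and objective function $\bar f$. There are a closed ball $B$ centred at $\bar x$ and a number $\bar\gamma>\bar f(\bar x)$ such that $M^\gamma(P)\cap B$ is connected or empty for all $\gamma\le\bar\gamma$ and all $P$ sufficiently close to $\bar P$.*

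**Proof:** By Theorem 2.2, M-MFCQ holds, so the Lagrange vectors of type S form a nonempty polytope. Consider the nonlinear programme that imposes $r_l,s_l\ge0$ for bi-active $l$ and the active equation for every other $l$. Theorem 2.2(iii), applied to one extreme point, implies the classical second-order sufficient condition for this programme. Hence $\bar x$ is a strict local minimizer of it, and therefore of $\bar P$.

Choose $B$ so small that $\bar x$ is the only minimizer of $\bar f$ on $M(\bar P)\cap B$. Since $\mathbb M$ is closed, we may also assume that every $P$ near $\bar P$ satisfies M-MFCQ on $M(P)\cap B$. By Theorem 2.2(ii), we may assume that it has at most one M-stationary point in $B$. By compactness, there is $\bar\gamma>\bar f(\bar x)$ such that $M^{\bar\gamma}(P)$ misses $\partial B$ for all $P$ near $\bar P$.

Let $\gamma\le\bar\gamma$, and suppose that $M^\gamma(P)\cap B$ is the union of two disjoint nonempty compact sets. Minimizing $f$ over each of them gives two local minimizers of $P$ in $B$. Both are M-stationary, a contradiction. ∎

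For the converse, we use the family of Section 3 with the $A_i$ being the non-faces of a complex. Condition (3) then requires a vertex adjacent to all others. Connectedness allows us to arrange this.

**Lemma 4.2:** *Let $K_1\subset\dots\subset K_p$ be connected complexes. One can construct complexes $K_1'\subset\dots\subset K_p'$ on a vertex set $V=\{0,\dots,q\}$, $q\ge6$, such that:*

(i) *$K_k\subset K_k'$, and this inclusion is a homotopy equivalence for each $k$;*

(ii) *$\{0,j\}\in K_1'$ for all $j\in V$, whereas $\{q-1,q\}\notin K_p'$.*

**Proof:** Choose spanning trees $T_k$ of $K_k$ with $T_1\subset\dots\subset T_p$. Since $T_p$ has no cycle, $T_p\cap K_k=T_k$. Add five new isolated vertices to $T_p$, numbered last, and let $Q$ be the cone over the result with a new apex $0$. Put $K'_k=K_k\cup Q$. Then (ii) holds. Both $Q$ and $Q\cap K_k=T_k$ are contractible, so $Q$ deformation retracts onto $T_k$. This proves (i). ∎

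The next theorem is our main result.

**Theorem 4.3:** *Let $K_1\subset\dots\subset K_p$ be connected finite simplicial complexes. There are a linear MPCC $\bar P$ with $0\in\Sigma^*(\bar P)$, one of its constraint functions, and numbers $0<\gamma_1<\dots<\gamma_p$ with the following property.*

*For $\varepsilon>0$, let $P^\varepsilon$ arise from $\bar P$ by subtracting $\varepsilon$ from that function. Then there is a homotopy equivalence $|K_p|\to M(P^\varepsilon)$ that restricts to homotopy equivalences*

$$|K_k|\to M^{\varepsilon\gamma_k}(P^\varepsilon),\qquad k=1,\dots,p.$$

*These lower level sets lie within distance $O(\varepsilon)$ of $0$.*

**Proof:** Replace the complexes by those of Lemma 4.2. Let $A_0,\dots,A_N$ be all nonempty subsets of $V$ that are not faces of $K_1$. Then (3) holds. The sets $\{q-1,q\}$ and $V$ are not faces of $K_p$; in particular, $N\ge1$.

Take $f,\bar\delta,\kappa,\kappa'$ from Theorem 3.2 and define

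$$R_1=\max\{q,1/\bar\delta\},\qquad R_{k+1}=2\kappa'R_k/\kappa,\qquad\gamma_k=\kappa'R_k,\qquad k=1,\dots,p,$$

$$\delta_i=\begin{cases}1/R_k,&\text{if }A_i\in K_k\setminus K_{k-1},\ 2\le k\le p,\\ 0,&\text{if }A_i\notin K_p.\end{cases}$$

Let $\bar P=P^{\delta,0}$ and $P^\varepsilon=P^{\delta,\varepsilon}$. Theorem 3.2 and Lemma 3.1 give $0\in\Sigma^*(\bar P)$. By (7) and (8), the lower level sets of $P^1$ are bounded. Since $M^{\varepsilon\gamma}(P^\varepsilon)=\varepsilon M^\gamma(P^1)$, the last assertion follows, and it suffices to treat $\varepsilon=1$. To include the whole feasible set, put $\gamma_{p+1}=\infty$ and $K_{p+1}=K_p$.

We first remove the variables $y$. In the description (7), consider the homotopy

$$(z,y)\mapsto\Big(\frac{1+y_0+\tau(y_1+y_2+y_3)}{g(z)}\,z,\ \tau y\Big),$$

where $\tau$ decreases from $1$ to $0$. Since $g$ is positively homogeneous, the homotopy preserves $y_0$ and feasibility. It does not increase $f$, and it fixes all points with $y=0$. Hence $M^{\gamma_k}(P^1)$ deformation retracts onto its subset $\{y=0\}$, which we identify with

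$$D_k=\{z\in Z\mid g(z)\ge1,\ \varphi_\delta(z)\le\gamma_k\}.$$

Since $g$ is concave and $\varphi_\delta$ is convex, the sets $D_{k,j}=\{z\in D_k\mid z_j=0\}$, $j\in V$, are closed and convex. They cover $D_k$ and increase with $k$. By Theorem 2.3, it remains to show that their nerve is $K_k$.

Let $F$ be a nonempty face of $K_k$; we may assume $k\le p$. Define $z_j=0$ for $j\in F$ and $z_j=R_k/|V\setminus F|$ otherwise. Then $z\in Z$ and $\ell(z)=R_k$, so $\varphi_\delta(z)\le\gamma_k$ by (8). If $A_i\not\subset F$, then $g_i(z)\ge R_k/q\ge1$. If $A_i\subset F$, then $A_i\in K_k$, so $g_i(z)=\delta_iR_k\ge1$. Thus $z\in\bigcap_{j\in F}D_{k,j}$.

Conversely, let $F\notin K_k$, so that $F=A_i$ for some $i$. Suppose that some $z\in D_k$ vanishes on $F$. Then

$$\delta_i\ell(z)=g_i(z)\ge1 .$$

This forces $F\in K_p$, hence $k<p$ and $\ell(z)\ge R_{k+1}$. By (8), $\varphi_\delta(z)\ge\kappa R_{k+1}=2\gamma_k$, a contradiction. ∎

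The unperturbed feasible set in Theorem 4.3 is a cone and thus contractible. Nevertheless, an arbitrarily small shift of one constraint can create any prescribed finitely presented fundamental group next to the stable point.

The same family yields a result on the unperturbed problem. For rational linear data, condition (iii) of Theorem 2.2 can be tested by a finite procedure. No such test exists for the manifold property.

**Theorem 4.4:** *No algorithm decides, given a linear MPCC $P$ with rational coefficients and $0\in\Sigma^*(P)$, whether $M(P)$ is a topological manifold (without boundary) near $0$.*

**Proof:** By a theorem of Novikov, contractibility of finite complexes is undecidable; see [17, §10] and [18, Appendix]. Since integral homology is computable, the problem remains undecidable for complexes with the homology of a point. Let $K$ be such a complex. It is connected, and it is contractible if and only if it is simply connected.

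Apply Lemma 4.2 with $p=1$, call the result $K$ again, and let $A_0,\dots,A_N$ be its non-faces. The set $S=\{z\in Z\mid\ell(z)=1\}$ is the boundary of a $q$-simplex. Compute a rational triangulation of $S$ on whose simplices $g^0(z)=\min_i\sum_{j\in A_i}z_j$ is affine.

We seek a rational $f$ and a rational $\lambda\in(0,1/q)$ such that $\lambda$ is not the value of $g^0$ at a vertex and $P=P^{\delta,0}$, with $\delta=(-\lambda,\dots,-\lambda)$, satisfies (H). They exist by Theorem 3.2 and the openness of (H). Condition (H) is a first-order statement over the reals, hence decidable by Tarski's theorem. Thus $f$ and $\lambda$ can be found by enumeration, and $0\in\Sigma^*(P)$. It remains to show that $M(P)$ is a manifold near $0$ exactly when $K$ is contractible.

On $S$ we have $g=g^0-\lambda$. By the choice of $\lambda$, the set $Y=\{z\in S\mid g(z)\ge0\}$ is a compact piecewise linear $(q-1)$-manifold with boundary $\{z\in S\mid g(z)=0\}$. It is covered by the convex sets $Y\cap\{z_j=0\}$. If $F\in K$, the point of $S$ that vanishes on $F$ and is constant on $V\setminus F$ has $g^0\ge1/q$, so it lies in $Y$. If $z\in S$ vanishes on a non-face, then $g(z)=-\lambda<0$. Hence the nerve is $K$, and $Y$ is homotopy equivalent to $|K|$.

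In (7) with $\varepsilon=0$, the equation $z=0$ forces $y=0$. Put $\xi=(y_0-y_1,\ y_2-y_3)$. Then $M(P)$ is homeomorphic to the open cone, with apex $0$, over

$$\Lambda=\{(z,\xi)\in Y\times\mathbb R^2\mid |\xi_1|+|\xi_2|=g(z)\}.$$

This space arises from $Y\times\mathbb S^1$ by collapsing each circle over $\partial Y$ to a point. Using a collar of $\partial Y$, and writing $\mathbb B^2$ for the disc, we obtain

$$\Lambda\cong(Y\times\mathbb S^1)\cup(\partial Y\times\mathbb B^2)=\partial(Y\times\mathbb B^2).$$

So $\Lambda$ is a closed $q$-manifold. The section $z\mapsto(z,(g(z),0))$ shows that $Y$ is a retract of $\Lambda$.

Suppose that $M(P)$ is a manifold near $0$. Choose a Euclidean neighbourhood of $0$ lying between two conical neighbourhoods, and delete $0$ from all three. The inclusion of the punctured cones is a homotopy equivalence, and it factors through the simply connected space $\mathbb R^{q+1}\setminus\{0\}$. Hence $\Lambda$ is simply connected, and so is its retract $Y$. Thus $K$ is contractible.

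Conversely, let $K$ be contractible, so that $Y$ is contractible. By Lefschetz duality, $\partial Y$ and $\partial(Y\times\mathbb B^2)$ are homology spheres; in particular, $\partial Y$ is connected. In the above decomposition of $\Lambda$, the first piece kills $\pi_1(\partial Y)$ and the second kills $\pi_1(\mathbb S^1)$. By van Kampen's theorem, $\Lambda$ is simply connected. Since $q\ge6$, the generalized Poincaré theorem [19] shows that $\Lambda$ is homeomorphic to a sphere. Therefore $M(P)\cong\mathbb R^{q+1}$. ∎

## 5. Bifurcation of C-stationary points

We now count the C-stationary points that can emerge from a point of $\Sigma^*$. Put $d=n-m$. The following routine consequence of Theorem 2.4 assumes no stability and serves as the benchmark.

**Lemma 5.1:** *An MPCC with affine data and $2\le d\le m$ has at most*

$$U(m,d)=2^{m-d}\,\Phi(m,d)$$

*nondegenerate C-stationary points. It has at most $2^m$ of them if $d\in\{0,1\}$, and none if $d<0$ or $d>m$.*

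**Proof:** The Hessian vanishes, so exactly $n$ constraint functions are active at a nondegenerate point. Hence exactly $d$ indices are bi-active, and $0\le d\le m$.

The feasible set is the union of $2^m$ polyhedra, obtained by requiring one function of each pair to vanish and the other to be nonnegative. A nondegenerate point is a vertex of $2^d$ of them, and these have dimension $d$ by MPCC-LICQ. Each such polyhedron has at most $m$ facets. One further inequality turns it into a polytope without removing a vertex. So it has at most $\Phi(m,d)$ vertices if $d\ge2$, and at most $2^d$ if $d\le1$. Double counting completes the proof. ∎

**Theorem 5.2:** *Let $d\ge4$ and $m\ge3d$. There is a linear MPCC $\bar P$ with $m$ complementarity constraints, $m+d$ variables and $0\in\Sigma^*(\bar P)$ that has the following property. For every $\varepsilon>0$, the problem obtained by adding $\varepsilon$ to each $r_l$ has at least*

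$$\Big(1-\frac{3d}{m+1}\Big)U(m,d)$$

*nondegenerate C-stationary points within distance $O(\varepsilon)$ of $0$. In particular, $0$ is not strongly stable as a C-stationary point. Moreover, C-MFCQ fails at $0$.*

**Proof:** Let $\tau_0=0,\tau_1,\dots,\tau_m$ be distinct integers, to be fixed in Step 3. For $x\in\mathbb R^d$ put

$$p_x(\tau)=\sum_{i=1}^dx_i\tau^i,\qquad h_l(x)=p_x(\tau_l),\quad l\in L.$$

Any $d$ of the forms $h_l$ are linearly independent, by Vandermonde's determinant. Choose a positive combination $h$ of the $h_l$ that is not in the span of fewer than $d$ of them. For a large number $R$, define $\bar P$ on $\mathbb R^d\times\mathbb R^m$ by

$$f(x,v)=h(x)+\sum_{l\in L}R^lv_l,\qquad r_l(x,v)=h_l(x)-v_l,\qquad s_l(x,v)=v_l .$$

The multiplier equations are

$$\theta h=\sum_{l\in L}\rho_lh_l,\qquad\sigma_l=\rho_l+\theta R^l,\quad l\in L. \tag{13}$$

Any linear dependence $\rho\ne0$ among the $h_l$, together with $\sigma=\rho$, violates C-MFCQ.

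*Step 1. For large $R$, condition (H) holds.* A Fritz John vector exists by the choice of $h$. Consider an arbitrary one. If $\theta=0$, then $\sigma=\rho$, and $(\rho_l,\rho_l)\in\mathbb M$ gives $\rho\ge0$. Evaluating (13) at $p_x(\tau)=\tau^2$ yields $\rho=0$, which is impossible. So we may assume $\theta=1$.

If $\rho_l<0$, then $\sigma_l=0$ and hence $\rho_l=-R^l$. Suppose that this happens, and let $b$ be the largest such index. Since $d\ge4$, there is $x^b$ with

$$p_{x^b}(\tau)=\tau^2\big(2(\tau-\tau_b)^2-1\big).$$

Then $h_b(x^b)\le-1$, while $h_l(x^b)>0$ for $l\in L\setminus\{b\}$. Now (13) gives

$$h(x^b)\ge R^b-\sum_{l=1}^{b-1}R^lh_l(x^b).$$

For large $R$, this fails for every $b\in L$. Hence $\rho\ge0$ and $\sigma>0$. By the choice of $h$, at least $d$ entries of $\rho$ are nonzero, which gives the spanning property. Lemma 3.1 shows that $0\in\Sigma^*(\bar P)$.

*Step 2. Construction of C-stationary points.* Consider the cyclic polytope with parameters $\tau_0,\dots,\tau_m$. Call a pair $(I,J)$ of disjoint subsets of $L$ *admissible* if $I$ indexes the vertices of a facet, $J\ne\emptyset$, and $\max J>\max I$. For such a pair, define $(x,v)$ by

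$$\varepsilon+p_x(\tau)=\varepsilon\prod_{l\in I}\Big(1-\frac\tau{\tau_l}\Big),\qquad v_l=\begin{cases}\varepsilon+h_l(x),&l\in J,\\0,&l\notin J.\end{cases}$$

Because $I$ indexes a facet, the polynomial $\varepsilon+p_x$ has the same strict sign at all $\tau_l$ with $l\notin I$. Its value at $\tau_0$ shows that this sign is positive.

Hence $(x,v)$ is feasible for the perturbed problem. The active functions are $r_l+\varepsilon$ for $l\in I\cup J$ and $s_l$ for $l\notin J$. Their $m+d$ gradients form a basis, since the $h_l$, $l\in I$, are independent. The point is proportional to $\varepsilon$, and different admissible pairs give different points.

The unique Lagrange vector has $\rho_l=0$ for $l\notin I\cup J$. For $l\in J$ it has $\sigma_l=0$ and thus $\rho_l=-R^l$. Therefore

$$\sum_{l\in I}\rho_lh_l=h+\sum_{l\in J}R^lh_l .$$

Let $b=\max J$ and write $h_b=\sum_{l\in I}\lambda_lh_l$. No $\lambda_l$ vanishes, because any $d$ of the forms are independent. Each bi-active index $l\in I$ satisfies $l<b$, so

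$$\rho_l=\lambda_lR^b+O(R^{b-1}),\qquad\sigma_l=\rho_l+R^l=\lambda_lR^b+O(R^{b-1}).$$

These multipliers do not depend on $\varepsilon$. For large $R$ we get $\rho_l\sigma_l>0$ for all $l\in I$ and all admissible pairs. Each admissible pair thus gives a nondegenerate C-stationary point.

*Step 3. Choice of the parameters.* Let $\pi$ be a uniformly random permutation of $\{0,\dots,m\}$ and put $\tau_l=\pi(l)-\pi(0)$. Translating all parameters changes a cyclic polytope only by an affine bijection. So this amounts to labelling the vertices of one fixed cyclic polytope at random.

Put $k=m-d$. A given facet avoids the vertex labelled $0$ with probability $(k+1)/(m+1)$. Fix the position of that vertex outside the facet, and fix $j$ of the $k$ remaining vertices outside it. Among these $j$ vertices and the $d$ vertices of the facet, the largest label falls on one of the former with probability $j/(j+d)$. Moreover,

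$$\sum_{j=0}^k\binom kj\frac j{j+d}\ \ge\ 2^k-d\sum_{j=0}^k\binom kj\frac1{j+1}\ \ge\ 2^k\Big(1-\frac{2d}{k+1}\Big).$$

The expected number of admissible pairs is therefore at least

$$\Phi(m,d)\,2^k\,\frac{k+1-2d}{m+1}=\Big(1-\frac{3d}{m+1}\Big)U(m,d).$$

Fix a permutation that reaches this value, and then choose $h$ and $R$ as above. ∎

For fixed $d\ge4$, the ratio of this lower bound to the upper bound of Lemma 5.1 tends to $1$ as $m\to\infty$. We make no such claim for $d\le3$. Optimizing over the dimension gives our last result.

**Corollary 5.3:** *Let $N(m)$ be the largest number of nondegenerate C-stationary points of an MPCC with affine data and $m$ complementarity constraints, in any dimension.*

*Let $N^*(m)$ be the largest integer for which some linear MPCC with $m$ complementarity constraints and $0\in\Sigma^*$ has the following property: arbitrarily small constant shifts of its constraint functions produce at least that many nondegenerate C-stationary points arbitrarily close to $0$. Then*

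$$N^*(m)=\Theta\Big(\frac{(1+\sqrt2)^m}{\sqrt m}\Big)\qquad\text{and}\qquad N(m)=\Theta\big(N^*(m)\big).$$

**Proof:** For $0\le e\le m/2$ put

$$w_e=2^{m+1-2e}\binom{m+1-e}{e}.$$

The formula for $\Phi$ gives $U(m,d)\le w_{\lfloor d/2\rfloor}$, and $U(m,2e)\ge w_e/2$ for $e\ge1$. Since $2^m\le w_0$, Lemma 5.1 yields $N^*(m)\le N(m)\le\max_ew_e$.

The quotient

$$\frac{w_{e+1}}{w_e}=\frac{(m+1-2e)(m-2e)}{4(e+1)(m+1-e)}$$

decreases in $e$. Hence the maximum is attained at some $e^*=\alpha m+O(1)$, where $\alpha=(2-\sqrt2)/4$ solves $(1-2\alpha)^2=4\alpha(1-\alpha)$. By Stirling's formula, $w_{e^*}=\Theta(\beta^m/\sqrt m)$ with

$$\beta=\frac{2(1-\alpha)}{1-2\alpha}\left(\frac{(1-2\alpha)^2}{4\alpha(1-\alpha)}\right)^{\alpha}=1+\sqrt2 .$$

Since $6\alpha<1$, Theorem 5.2 applies with $d=2e^*$ for large $m$. It gives

$$N^*(m)\ge\big(1-6\alpha-o(1)\big)\,\frac{w_{e^*}}2 ,$$

which completes the proof. ∎
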